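# Reset Consensus for Economic Dispatch of A BESS Network with Directed Links, Communication Delays and A Switching Utility Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the PI+Reset marginal cost (MC) controllers of Zhang, Liu, Chen, Qi and Chen for the economic dispatch (ED) of a battery energy storage system (BESS) network. Their convergence theorem assumes a fixed undirected graph, instantaneous communication and a permanently connected utility grid (UG). We keep the controllers and prove three extensions. First, in the grid-connected mode on any fixed digraph rooted at the energy router, MCs track the price exponentially under all bounded delays and all persistent activity patterns of the agents if and only if an explicit nonnegative matrix has spectral radius below one. Second, on fixed undirected graphs in the same mode, delays up to $\tau$ are tolerated if $40d(\tau+1)(h_1+4(\tau+1)h_2)\le1$, where $h_1,h_2$ are the proportional and integral gains and $d$ is the largest degree. This margin is independent of the size and spectrum of the network, and its order is optimal for almost all gains with $h_1^2d\le h_2$. Third, if the mismatch feedback acts outside the error, $0<h_1d<1$ and $h_2$ is small enough, MCs are stable under every UG switching signal on jointly strongly connected digraphs with bounded delays. Without the reset, this last property fails for all positive gains.

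## I. Introduction

### A. Background

A grid-connected BESS network runs at least cost when each unit sets its output according to the price of the UG. Only the neighbors of the energy router (ER) receive this price, so the other agents must learn it by consensus. In practice, links may be one-way, messages arrive late, agents pause, and the UG may disconnect at any time. A dispatch controller needs gain conditions that remain valid under these events.

### B. Literature Review and Motivation

Chen and Li [2] solved this ED problem with proportional consensus controllers. Zhang, Liu, Chen, Qi and Chen [1] use PI controllers instead, and clear the integrator of an agent whenever its local error changes sign. Their main results, Theorems 1 and 2 of [1], state that MCs converge asymptotically to the price if
$$4h_2\le h_1^2\eta_1(H),\qquad\text{or}\qquad 4h_2>h_1^2\eta_1(H)\ \text{ and }\ h_2<h_1 .$$
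Here $\eta_1(H)$ is the least eigenvalue of the pinned Laplacian. The graph is fixed and undirected, there is no delay, and the UG stays connected. Two lines of work are relevant to removing these restrictions.

*1) On reset consensus.* The resetting integrator is due to Clegg [3], and Meng, Xie and Soh [4] applied it to continuous-time synchronization. The discrete-time ED schemes in [5], [6] are, like that of [1], analyzed on undirected graphs without delay, through the eigenvalues of the linear base system. These eigenvalues alone do not control a trajectory interrupted by resets. The conditions of [1] also lack an upper bound on the gains, which is needed (Section IV-A). For single reset loops, delays are treated in [7] and small-gain arguments in [8].

*2) On asynchronous iterations.* Chazan and Miranker [9] found the exact spectral condition for a linear relaxation to converge under arbitrary delays. Weighted maximum norms and delay-dependent descent estimates are developed in [10], and proportional consensus with delays and changing graphs is analyzed in [11]. Sufficient conditions for momentum methods with delays are given in [12], [13]. In those methods the momentum is discounted at each step, whereas a reset integrator has no leakage and can keep its value for arbitrarily long.

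We know of no earlier exact gain condition or network-independent delay margin for PI+Reset consensus with delays.

### C. Statement of Contribution

1. For both controllers of [1], in the grid-connected mode on a fixed rooted digraph, Theorem 1 gives a necessary and sufficient condition for exponential tracking under all admissible delays and activity patterns. In particular, if $(h_1+h_2)d\le1$, the first gain condition of [1] remains valid in this setting and can be relaxed by the factor $2/(h_1d)$.
2. For both controllers, in the grid-connected mode on a fixed undirected graph, Theorem 2 gives a delay margin that depends on the network only through $d$. For almost all gains with $h_1^2d\le h_2$, its order $(h_2d)^{-1/2}$ is optimal.
3. For the first controller of [1], with $0<h_1d<1$ and small $h_2$, Theorem 3 proves stability under arbitrary UG switching on jointly strongly connected digraphs with bounded delays. It needs no dwell time and no bound on the length of outages.

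We also show how the first and third results deteriorate when the reset is removed. In the grid-connected mode on strongly connected graphs, we close the loop with an estimator that needs neither a centralized reset nor a decomposition of the network.

### D. The Organization of This Article

Section II describes the dispatch problem and the communication model. Section III contains the results and their proofs. Section IV works out three cases, and Section V concludes.

## II. Preliminaries

### A. The Optimal ED for A BESS Network

BESS $i$ has output $P_i\in[P_{m,i},P_{M,i}]$, load $P_{D,i}$, line loss $Z_iP_i^2$ and mismatch $\Delta P_i=P_{D,i}+Z_iP_i^2-P_i$. The signal $g^k$ equals 1 when the UG is connected and 0 otherwise. For $g=1$ and price $\rho$, the problem is
$$\min\ \sum_i(\beta_iP_i^2+\alpha_iP_i)+\rho P_{UG}\qquad\text{s.t.}\qquad P_{UG}=\sum_i\Delta P_i .$$

Assume $\beta_i+\rho Z_i>0$. Let $\Psi_i(\lambda)$ be the projection of $(\lambda-\alpha_i)/(2\beta_i+2Z_i\lambda)$ onto $[P_{m,i},P_{M,i}]$, or any point of that interval if the denominator is not positive. Eliminating $P_{UG}$ leaves a separable strictly convex problem. Its solution is $P_i^*=\Psi_i(\rho)$ and $P_{UG}^*=\sum_i\Delta P_i^*$.

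Agent $i$ holds an MC $\lambda_i^k$ and applies $P_i^k=\Psi_i(\lambda_i^k)$. Put $e_i^k=\lambda_i^k-\rho$. Since $\Psi_i$ is bounded, and Lipschitz near $\rho$,
$$|P^k-P^*|+|\Delta P^k-\Delta P^*|\le C|e^k|. \tag{1}$$
Throughout, $|\cdot|$ is the maximum norm, $\operatorname{sr}$ is the spectral radius, and $C$ is a constant that may change from line to line.

### B. Control Objectives

- With the UG connected, $e^k$ should tend to zero exponentially despite imperfect communication.
- In the same mode, the outputs and the exchanged power should tend to $P^*$ and $P_{UG}^*$.
- No pattern of UG switching should destabilize the MC controller.

### C. Graph Theory

Let $\mathcal A=[a_{ij}]\ge0$ have zero diagonal, with $a_{ij}>0$ when agent $i$ hears agent $j$, and let $L$ be its Laplacian. Let $B=\operatorname{diag}(b_{ii})\ge0$, with $b_{ii}>0$ when agent $i$ hears the ER. Define
$$d_i=b_{ii}+\sum_ja_{ij},\quad d=\max_id_i,\quad H=L+B,\quad W=[a_{ij}/d_i],\quad w=\operatorname{sr}(W).$$

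**Assumption 1.** Every agent can be reached from the ER along a directed path.

Under this assumption $d_i>0$ and $w<1$. The number $\eta_1(H)=d-\operatorname{sr}(dI-H)>0$ is the eigenvalue of $H$ with least real part. If the graph is undirected, $H$ is positive definite, $\|H\|_2\le2d$ and $\|\mathcal A\|_2\le d$.

**Definition 1.** A *$\tau$-admissible schedule* consists of delays $\tau_{ij}^k\in\{0,\dots,\tau\}$ and activity factors $\omega_i^k\in[0,1]$ with $\sum_{l=k}^{k+\tau}\omega_i^l\ge1$ for all $i,k$. It is a *pure-delay* schedule if $\omega_i^k\equiv1$.

Delays may differ between links and directions, and messages may be used out of order. The value $\omega_i^k=0$ describes a paused agent, and values in $(0,1)$ describe a reduced gain. The model of [1] is the case $\tau=0$.

## III. Distributed PI+Reset Schemes with Delays and UG Switching

Subsection A states the scheme, and Subsection B computes the worst overshoot of one agent. Directed and undirected graphs are treated in Subsections C and D. Subsection E deals with power balance and switching.

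### A. The Distributed MC Control Scheme

For gains $h_1\ge0$ and $h_2>0$, consider
$$
\begin{aligned}
\xi_i^k&=\omega_i^k\Big[\sum_ja_{ij}\big(e_i^k-e_j^{k-\tau_{ij}^k}\big)+g^kb_{ii}e_i^k+q_i^k\Big],\\
\nu_i^k&=\begin{cases}\nu_i^{k-1}+\xi_i^k,&\nu_i^{k-1}\xi_i^k>0,\\ \xi_i^k,&\text{otherwise (a reset)},\end{cases}\\
e_i^{k+1}&=e_i^k-h_1\xi_i^k-h_2\nu_i^k+p_i^k .
\end{aligned}\tag{2}
$$
The variables $\nu_i^k$ and $\xi_i^k$ have the same sign, and $|\nu_i^k|\ge|\xi_i^k|$. So the reset rule is the agent-level zero-crossing rule of [1], [5], [6].

Let $\Delta\hat P^k$ be the estimated mismatch and $\sigma^k\ge0$ its gain. The *first controller* of [1] is (2) with $p^k=\sigma^k\Delta\hat P^k$ and $q=0$. The *second controller* has $p=0$ and $q^k=-\sigma^k\Delta\hat P^k$.

The resets of an agent cut time into *runs*, each lasting from one reset to the step before the next. On a run, $\xi_i$ has constant sign and $|\nu_i|$ is nondecreasing. The last value of $|\nu_i|$ is the *height* of the run.

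The state is $\chi^k=(e^k,\dots,e^{k-\tau},\nu^{k-1})$, and $\chi^0$ is arbitrary. We use without comment the bound $|\chi^{k+1}|\le C(|\chi^k|+|p^k|+|q^k|)$.

**Definition 2.** Scheme (2) with $g\equiv1$ *tracks the price exponentially* on a class of schedules if there are $C$ and $\gamma\in(0,1)$ such that
$$|\chi^k|\le C\gamma^k|\chi^0|+C\sum_{j<k}\gamma^{k-j}\big(|p^j|+|q^j|\big) \tag{3}$$
for all schedules in the class, all initial states and all $p,q$.

If $\Delta\hat P^k$ is bounded and $\sigma^k\to0$, then (3) gives $\lambda_i^k\to\rho$ for both controllers. This is the conclusion of Theorems 1 and 2 of [1].

### B. Analysis of A Single Reset Loop

Let $g\equiv1$ and fix an agent $i$. Put $a=h_1d_i$, $b=h_2d_i$, $c=a+b$, and
$$x=e_i,\qquad \epsilon=-\xi_i/d_i,\qquad s=-\nu_i/d_i,\qquad y^k=\Big(\sum_ja_{ij}e_j^{k-\tau_{ij}^k}-q_i^k\Big)\Big/d_i .$$
With the index $i$ dropped, $s$ is the reset sum of $\epsilon$ and
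$$\epsilon^k=\omega^k(y^k-x^k),\qquad x^{k+1}=x^k+a\epsilon^k+bs^k+p^k. \tag{4}$$

The error and the integrator in the unit step response of the linear loop satisfy
$$R_0=1,\quad S_0=0,\qquad R_{k+1}=(1-c)R_k-bS_k,\quad S_{k+1}=S_k+R_k. \tag{5}$$
Let $m$ be the first index with $R_{m+1}\le0$. Define
$$t=\frac{R_m}{R_m-R_{m+1}},\qquad S_*=S_m+tR_m,\qquad \kappa^0=-R_{m+1},\qquad \kappa=\max\{\kappa^0,\ bS_*\}. \tag{6}$$

**Lemma 1.** The index $m$ exists and $m+1\le2\lceil b^{-1/2}\rceil$. If $c\le1$, then $\kappa\le\min\{b/c,\sqrt{2b}\}$.

*Proof.* Let $N=\lceil b^{-1/2}\rceil$ and suppose $R_0,\dots,R_{2N}>0$. In this range $R_{k+1}\le R_k-bS_{k+1}$. So $R_k$ decreases, and $S_k\ge NR_N$ for $k\ge N$. Hence $R_{2N}\le(1-bN^2)R_N\le0$, a contradiction.

Let $\phi$ be the piecewise affine function on $[0,\infty)$ with $\phi(S_k)=R_k$ for $k\le m+1$, with its last piece extended. Its slope on $[S_k,S_{k+1}]$ is $-(a+bS_{k+1}/R_k)$, which decreases with $k$. Thus $\phi$ is concave and decreasing, and $\phi(S_*)=0$.

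At $s\le S_*$ the slope is at most $-c$ and at most $-bs$. Integrating gives $cS_*\le1$ and $bS_*^2\le2$. If $c\le1$, then $\kappa^0\le bS_m\le bS_*$, so $\kappa=bS_*$. ∎

The next lemma shows that $\kappa$ is exactly the largest relative overshoot of a run.

**Lemma 2.**

1. Suppose $\epsilon^k>0$ and $y^k\le Y$ for $j_0\le k\le j$, and put $s_0=s^{j_0}-\epsilon^{j_0}\ge0$. Then
$$x^{j+1}\le Y+\kappa\big(Y-x^{j_0}+s_0/S_*\big)+(1+\kappa)\sum_{k=j_0}^j|p^k|. \tag{7}$$
2. Let $p=0$ and $y\equiv Y$, and let a run start from $x<Y$. With $\omega\equiv1$, it reaches $Y+\kappa^0(Y-x)$ in $m+1$ steps. There are also positive numbers $\kappa'\le\kappa$, arbitrarily close to $\kappa$, such that a fixed activity pattern takes it to $Y+\kappa'(Y-x)$ in at most $m+2$ steps. In this pattern only the first factor may be below 1, and the last factor is 1.

*Proof.* 1) Let $\mathcal Q=\{(r,s):s\ge0,\ r\le\phi(s)\}$ and $\mathcal P=\mathcal Q\cap\{r\ge0\}$. The set $\mathcal Q$ is convex. The polygon $\mathcal P$ is the convex hull of $(0,0)$, $(0,S_*)$ and the points $(R_k,S_k)$ with $k\le m$.

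We claim that if $(r,s)\in\mathcal P$ and $0\le\epsilon\le r$, then
$$(r-c\epsilon-bs,\ s+\epsilon)\in\mathcal Q\cap\{r\ge-\kappa\}.$$
By convexity it suffices to check $\epsilon=0$ and $\epsilon=r$. For $\epsilon=0$ we have $-bS_*\le r-bs\le\phi(s)$. For $\epsilon=r$ the map is linear. It sends the listed points to $(0,0)$, $(-bS_*,S_*)$ and $(R_{k+1},S_{k+1})$, all of which lie in the required set. This proves the claim.

Put $r^k=Y-x^k$, so that $0<\epsilon^k\le r^k$. The pair $(r^k,s^k-\epsilon^k)$ evolves by the map above, followed by the addition of $(-p^k,0)$. The set $\mathcal Q$ contains $(\pm1,0)$ and $(0,S_*)$, and $\mu\mathcal Q+\mu'\mathcal Q=(\mu+\mu')\mathcal Q$ for $\mu,\mu'\ge0$. Induction therefore gives, for $j_0\le k\le j$,
$$(r^k,s^k-\epsilon^k)\in\mu_k\mathcal P,\qquad \mu_k=r^{j_0}+s_0/S_*+\sum_{l=j_0}^{k-1}|p^l| .$$
One more step gives $r^{j+1}\ge-\kappa\mu_j-|p^j|$, which implies (7).

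2) By scaling, let $Y-x=1$. The choice $\omega\equiv1$ produces (5). This also settles the case $\kappa=\kappa^0$.

Otherwise, take a first factor $t'\in(0,t)$ and all later factors equal to 1. By linearity, the gap after $k\ge1$ steps is $(1-t')R_{k-1}+t'R_k$. It is positive for $k\le m+1$, so no reset intervenes. For $k=m+2$ it tends to $-bS_*$ as $t'\uparrow t$. ∎

### C. Analysis of The MC Control Scheme on Directed Graphs

Let $m_i,\kappa_i,\kappa_i^0$ be the numbers above for agent $i$. With $K=\operatorname{diag}(\kappa_i)$, put
$$\Theta=K+(I+K)W,\qquad\theta=\operatorname{sr}(\Theta). \tag{8}$$
Define $\theta^0$ in the same way from the $\kappa_i^0$.

**Theorem 1.** Let Assumption 1 hold and let $g\equiv1$.

1. Scheme (2) tracks the price exponentially on the $\tau$-admissible schedules for every $\tau$ if and only if $\theta<1$. The constants in (3) may depend on $\tau$.
2. If $\theta>1$, some admissible schedule with $\tau=3\max_i(m_i+2)$ has an exponentially growing solution with $p=q=0$.
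3. If all $\kappa_i^0>0$ and $\theta^0>1$, such a solution exists for a pure-delay schedule with $\tau=3\max_i(m_i+1)$.

*Proof. Sufficiency.* Choose $\gamma_0\in(\theta,1)$ and put $v=(\gamma_0I-\Theta)^{-1}\mathbf 1$. Then $v>0$ and $\Theta v\le\gamma_0v$. Let $V_k=\max_i|e_i^k|/v_i$. For an integer $T$ to be chosen and $k\ge2T$, put
$$\bar V=\max_{k-2T-\tau\le j\le k}V_j,\qquad \Pi_k=\sum_{j=k-2T}^{k-1}\big(|p^j|+|q^j|\big).$$
Fix $i$ and use the notation of (4). Then $|x^j|\le X:=\bar Vv_i$ on $[k-2T,k]$, and $|y^j|\le Y:=\bar V(Wv)_i+\Pi_k/d_i$ on $[k-2T,k-1]$. We show that
$$|x^k|\le Y+\kappa(X+Y)+\varepsilon_TX+C\Pi_k, \tag{9}$$
where $\varepsilon_T\to0$ as $T\to\infty$, uniformly over the schedules.

By symmetry it suffices to bound $x^k$ from above, and we may assume $x^k>Y$. Whenever $x^j>Y$, we have $s^j\le\epsilon^j\le0$, so
$$x^{j+1}-Y\le e^{-c\omega^j}(x^j-Y)+|p^j| .$$
If $x^j>Y$ on all of $[k-T,k]$, this gives $x^k\le Y+e^{-c\lfloor T/(\tau+1)\rfloor}X+\Pi_k$, and (9) holds.

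Otherwise let $j\in[k-T,k-1]$ be the last time with $x^j\le Y$. Then $x^k\le x^{j+1}+\Pi_k$, and there are three cases.

- If $\epsilon^j\le0$, then $x^{j+1}\le Y+\Pi_k$.
- If $\epsilon^j>0$ and its run began at some $j_0\ge k-2T$, apply (7) with $s_0=0$.
- If $\epsilon^j>0$ and its run began earlier, apply (7) with $j_0=k-2T$. Apart from $p$, each of the first $T$ steps from $j_0$ raises $x$ by at least $bs_0$. Hence $s_0\le(2X+\Pi_k)/(bT)$.

This proves (9). Since $Y+\kappa(X+Y)\le\bar V(\Theta v)_i+C\Pi_k$, a large $T$ gives $V_k\le\gamma_1\bar V+C\Pi_k$ with $\gamma_1<1$. If $\bar V=V_k$, then $V_k\le C\Pi_k/(1-\gamma_1)$. So in all cases
$$V_k\le\gamma_1\max_{k-2T-\tau\le j<k}V_j+C\Pi_k .$$
With $\gamma=\gamma_1^{1/(2T+\tau)}$, induction bounds $|e^k|$ by the right side of (3). Finally, $h_2|\nu^{k-1}|\le|e^k|+|e^{k-1}|+|p^{k-1}|$ for $k\ge1$, so (3) holds.

*Necessity.* Let $p=q=0$. Choose $\kappa_i'>0$ and activity patterns as in Lemma 2, and let $\ell$ be the largest pattern length. Define $\Theta'$ and $\theta'$ by (8) with the $\kappa_i'$. By continuity, $\theta'\le\theta$ can be made arbitrarily close to $\theta$.

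Start from $e^{-1}=\mathbf 1$, $e^0=-\mathbf 1$ and $\nu^{-1}=0$. Each agent repeats its pattern and moves alternately upward and downward, beginning upward. Call its values at times $-1$ and $0$, and at the end of each pattern, its *turning values*. Throughout an upward pattern, the agent reads from each neighbor the latest positive turning value available when the pattern began. Throughout a downward pattern, it reads the latest negative one.

Each pattern starts with a reset, because the error changes sign. By Lemma 2 the new turning value has the opposite sign to the previous one, and its magnitude is
$$X_i^{\rm new}=\kappa_i'X_i+(1+\kappa_i')\sum_jW_{ij}X_j>0. \tag{10}$$
Here $X_i$ is the magnitude of the agent's previous turning value, and the $X_j$ are the magnitudes of the values read.

Successive turning values of one sign are at most $2\ell$ steps apart. So the schedule is $3\ell$-admissible, and the values on the right of (10) are between 1 and $3\ell$ steps older than $X_i^{\rm new}$.

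Take $v\ge0$ with $|v|=1$ and $\Theta'v=\theta'v$. By induction from (10), a turning value of agent $i$ at time $k$ has magnitude at least
$$(\theta')^{k/(3\ell)}v_i\quad\text{if }\theta'\ge1,\qquad\qquad(\theta')^{k+1}v_i\quad\text{if }\theta'\le1 .$$
The first bound proves statement 2. With $\kappa_i'=\kappa_i^0$ it proves statement 3. If $\theta=1$, the second bound shows that (3) with $\tau=3\max_i(m_i+2)$ would require $\gamma\ge\theta'$ for $\theta'$ arbitrarily close to 1. This is impossible. ∎

**Corollary 1.** Let Assumption 1 hold and let $(h_1+h_2)d\le1$. Then $\theta<1$ under any one of the conditions
$$2wh_2<(1-w)h_1,\qquad \sqrt{2h_2d}<\frac{1-w}{1+w},\qquad 2h_2d\le h_1\eta_1(H).$$

*Proof.* With $\bar\kappa=\max_i\kappa_i$ we have $\theta\le\bar\kappa+(1+\bar\kappa)w$. This is below 1 when $\bar\kappa<(1-w)/(1+w)$. So the first two conditions suffice by Lemma 1.

Let $v\ge0$ be a Perron vector of $W$. Then $Hv=(1-w)\operatorname{diag}(d_i)v\le(1-w)dv$. Since $dI-H$ is nonnegative, $\operatorname{sr}(dI-H)\ge wd$, that is, $\eta_1(H)\le(1-w)d$. Thus the third condition implies the first. ∎

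**Remark 1.** The weighted maximum norm and the repeated reading of old extreme values come from the theory of chaotic relaxation [9], [10]. The new ingredient is the exact overshoot bound of Lemma 2. If all $d_i=d$ and $h_2\to0$, then $\kappa_i\to\max\{h_1d-1,0\}$, and $\theta<1$ becomes the Chazan–Miranker condition $h_1d<2/(1+w)$.

The third condition of Corollary 1 allows $h_2$ of order $h_1$. Without the reset, only the order $h_1^2$ is possible.

**Proposition 1.** Let $g\equiv1$, all $d_i=d$, $w>0$, $h_1>0$ and $(h_1+h_2)d\le1$. Remove the reset from (2), and let $p=q=0$ and $\omega\equiv1$. If $h_2\ge h_1^2d(w^{-2}-1)$, some common constant delay produces an exponentially growing solution.

*Proof.* The transfer function from $y$ to $x$ in (4) is now
$$\mathcal T(z)=\frac{cz-a}{(z-1)^2+cz-a}.$$
Take $z_0=e^{\mathrm i\varphi}$ with $|z_0-1|^2=b$. Then $(z_0-1)^2=-bz_0$, so the denominator is $a(z_0-1)$. Also $|cz_0-a|^2=b^2+abc$. Hence $|\mathcal T(z_0)|^2=1+b/a+b/a^2>w^{-2}$.

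Choose a small closed disc about $\mathrm i\varphi$ on which $\log(w\mathcal T(e^\zeta))$ is analytic and has positive real part. For large $\tau$, choose an integer $l$ with $|2\pi l/\tau-\varphi|\le\pi/\tau$. The map $\zeta\mapsto[\log(w\mathcal T(e^\zeta))+2\pi\mathrm il]/\tau$ is then a contraction of the disc into itself. Its fixed point gives $z=e^\zeta$ with $z^\tau=w\mathcal T(z)$ and $|z|>1$. For a Perron vector $v$ of $W$, the sequence $e^k=\operatorname{Re}(z^k)v$ is a solution. ∎

### D. Analysis of The MC Control Scheme on Undirected Graphs

When $w$ is close to 1, Theorem 1 forces $h_2$ to be small. On undirected graphs, a known delay bound removes this dependence on the network. In this subsection put $T=\tau+1$ and assume
$$40\,d\,T\,(h_1+4Th_2)\le1. \tag{11}$$
We write $\|\cdot\|$ for the Euclidean norm over all agents and times.

**Lemma 3.** Let the graph be undirected, and let Assumption 1 and (11) hold. Let $\nu^k$, $0\le k\le J$, be the reset sums of $\xi^k$ with $\nu^{-1}=0$. Put $u=h_1\xi+h_2\nu$ and extend $\xi,\nu,u$ by zero. Suppose that $x^{k+1}=x^k-u^k$ and, for $0\le k\le J$,
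$$\xi^k=Hx^k-\delta^k+q^k,\qquad \delta_i^k=\sum_ja_{ij}\sum_{s=1}^{\tau_{ij}^k}u_j^{k-s}.$$
Then $\sum_{k=0}^J(|x^k|^2+|\nu^k|^2)\le C(|x^0|^2+\|q\|^2)$, with $C$ independent of $J$ and of the delays $\tau_{ij}^k\le\tau$.

*Proof.* Put $\ell=2T$ and
$$D=\sum_ku^k\!\cdot\xi^k,\qquad U=\sum_ku^k\!\cdot Hu^k,$$
$$E^2=(4h_1+8\ell h_2)D,\qquad F=\tfrac12x^0\!\cdot Hx^0+(\ell+1)\|u\|\|q\| .$$

*Step 1: variation of $u$ in time.* End every unfinished run at $J$. Let $\Sigma$ be the sum of the squared heights of all runs of all agents. On a run of height $N$ we have $\sum\nu\xi=\frac12(N^2+\sum\xi^2)$. Hence $D\ge h_1\|\xi\|^2+\frac12h_2\Sigma$.

Write $\Delta_su^k=u^{k+s}-u^k$. The restriction of $\nu_i$ to one run of height $N$ has constant sign and total variation $2N$. Its $s$-differences are therefore bounded by $N$, and their absolute values sum to at most $2|s|N$. Each entry of $\Delta_s\nu$ involves at most two runs, so $\|\Delta_s\nu\|^2\le4|s|\Sigma$.

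Let $\hat u$ agree with $u$ on the last $\ell$ steps of each run and vanish elsewhere. For $|s|\le\ell$, the Cauchy–Schwarz inequality gives
$$\|\Delta_su\|\le2h_1\|\xi\|+2h_2\sqrt{\ell\Sigma}\le E,\qquad\|\hat u\|\le h_1\|\xi\|+h_2\sqrt{\ell\Sigma}\le E/2. \tag{12}$$

*Step 2: delayed products.* We use $(-\alpha\beta)^+\le(\alpha-\beta)^2/4$ and the symmetry of $\mathcal A$. For $|s|\le\ell$,
$$
\begin{aligned}
\sum_{k,i,j}a_{ij}\big(-u_i^ku_j^{k+s}\big)^+&\le\frac14\sum_{k,i,j}a_{ij}\big(u_i^k-u_j^{k+s}\big)^2\\
&=\frac12\sum_ku^k\!\cdot Lu^k+\frac14\sum_k\Delta_su^k\!\cdot\mathcal A\Delta_su^k\ \le\ \frac U2+\frac{dE^2}4 .
\end{aligned}\tag{13}
$$

*Step 3: a bound on $D$.* Summing the increments of $\frac12x\cdot Hx$ gives
$$\sum_ku^k\!\cdot Hx^k\le\tfrac12x^0\!\cdot Hx^0+\tfrac12U. \tag{14}$$
Insert $\xi=Hx-\delta+q$ into $D$, and apply (13) with $s=-1,\dots,-\tau$. This yields
$$D\le F+\tfrac12TU+\tfrac14TdE^2. \tag{15}$$

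*Step 4: a bound on $U$.* For each $i$ and $0\le k\le J$, let $k'=k'(i,k)$ be the smaller of $k+\ell$ and the last step of the run of agent $i$ that contains $k$. Then $u_i^k\xi_i^{k'}\ge0$. Consider
$$\Lambda=\sum_{i,k}u_i^k\big[(Hx^k)_i-(Hx^{k'})_i\big]=\sum_{i,k}\ \sum_{s=0}^{k'-k-1}u_i^k(Hu^{k+s})_i .$$

For an upper bound, note that $-u_i^k(Hx^{k'})_i\le-u_i^k\delta_i^{k'}+u_i^kq_i^{k'}$. The term $\delta_i^{k'}$ involves only values $u_j^{k+s}$ with $-\tau\le s\le\ell-1$, each at most once. There are $3T-1$ such shifts. By (13) and (14),
$$\Lambda\le F+\tfrac32TU+\tfrac34TdE^2 .$$

For a lower bound, note that the sum over $s$ is shortened only when $\hat u_i^k=u_i^k$. We have $\|Hu\|^2\le2dU$ and, by (12),
$$\sum_ku^k\!\cdot Hu^{k+s}=U-\tfrac12\sum_k\Delta_su^k\!\cdot H\Delta_su^k\ge U-dE^2 .$$
Since $E\sqrt{2dU}\le U/4+2dE^2$, it follows that
$$\Lambda\ge\ell\Big(U-dE^2-\tfrac E2\sqrt{2dU}\Big)\ge\tfrac74TU-4TdE^2 .$$
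Comparing the two bounds gives
$$TU\le4F+19TdE^2. \tag{16}$$

*Step 5: conclusion.* Condition (11) gives $TdE^2\le D/10$. By (15) and (16), $D\le3F+\frac{39}{40}D$. So $D\le120F$ and $U\le232F$. Since $\eta_1(H)\|u\|^2\le U$, we obtain $\|u\|\le C(|x^0|+\|q\|)$.

Finally, $\|\xi\|\le\|\nu\|\le\|u\|/h_2$, $\|\delta\|\le\tau d\|u\|$, and $x=H^{-1}(\xi+\delta-q)$ on $[0,J]$. ∎

**Theorem 2.** Let the graph be undirected, let $g\equiv1$, and let Assumption 1 and (11) hold. Then (2) tracks the price exponentially on the pure-delay schedules with delays at most $\tau$.

*Proof.* Fix $J$ and put $\Pi=\sum_{j\le J}(|p^j|+|q^j|)$. Add a step $-1$ at which $\xi^{-1}=\nu^{-1}$, so that the integrators start empty. Define $x^0=e^0$ and $x^{k+1}=x^k-u^k$ for $k\ge-1$. Then $|e^k-x^k|\le\Pi$ on $[0,J]$.

Define $\tilde q^k=\xi^k-Hx^k+\delta^k$. By (2), $|\tilde q^k|\le C\Pi$ for $k\ge\tau$, and $|\tilde q^k|\le C(|\chi^0|+\Pi)$ for $-1\le k<\tau$. Lemma 3, started at time $-1$, gives
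$$\sum_{k=1}^J|\chi^k|^2\le C_0|\chi^0|^2+C_J\Pi^2,$$
where $C_0$ does not depend on $J$.

Fix $J\ge4C_0$. Then some $k\in[1,J]$ satisfies $|\chi^k|\le\frac12|\chi^0|+C\Pi$. Repeat the argument from that time. This yields (3) with $\gamma=2^{-1/J}$, except that the sum extends over $j\le k+J$. Inputs at times $j\ge k$ do not affect $\chi^k$, so they may be set to zero. ∎

**Corollary 2.** Let $g\equiv1$.

1. If $h_1^2d\le h_2$, every undirected network satisfying Assumption 1 tolerates pure delays with $\tau+1\le\frac1{44}(h_2d)^{-1/2}$.
2. For every $d>0$ and almost every $(h_1,h_2)$, some such network has an exponentially growing solution with $p=q=0$ under pure delays of at most $6\lceil(h_2d)^{-1/2}\rceil$.

*Proof.* For the first statement, $h_1dT+4h_2dT^2\le\frac1{44}+\frac4{44^2}<\frac1{40}$.

For the second, each $R_k$ is a polynomial in $(a,b)$ that equals 1 at the origin. So $\kappa^0>0$ outside a null set of gains. Take a path of $n$ agents with edge weights $d/2$ and $b_{11}=b_{nn}=d/2$. Then all $d_i=d$ and $w=\cos\frac\pi{n+1}$. Hence $\theta^0=\kappa^0+(1+\kappa^0)w>1$ for large $n$. Apply statement 3 of Theorem 1 and Lemma 1. ∎

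**Remark 2.** Step 3 follows the descent analysis of partially asynchronous gradient methods [10], and the passage from square summability to exponential decay is standard. In [10] the step $u$ is controlled by the gradient. Here $u$ can be much larger than $\xi$, and Step 4 compensates by using the constant sign along a run. Theorem 2 needs no relation such as $h_2<h_1$, and it includes $h_1=0$.

### E. Analysis of Supply and Demand Balance and Utility Grid Switching

We first close the loop for $g\equiv1$. Put $\hat d_i=b_{ii}+\sum_ja_{ji}$. Each agent stores and transmits a number $\zeta_i$, and
$$
\begin{aligned}
\Delta\hat P_i^k&=\Delta P_i^k-\hat d_i\zeta_i^k+\sum_ja_{ij}\zeta_j^{k-\tau_{ij}^k},\\
\zeta_i^{k+1}&=\zeta_i^k+z_1\Delta\hat P_i^k+z_2\nu_{P,i}^k,\qquad P_{UG}^k=\sum_ib_{ii}\zeta_i^k .
\end{aligned}\tag{17}
$$
Here $\nu_{P,i}$ is the local reset sum of $\Delta\hat P_i$. Let $\hat\theta$ be (8) computed from $z_1,z_2,\hat d_i$ in place of $h_1,h_2,d_i$.

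Suppose the graph is strongly connected and $B\ne0$. Then $[a_{ij}/\hat d_i]$ has the same spectrum as the matrix $W$ of the reversed graph, so its spectral radius is below 1. As in Corollary 1, gains with $\hat\theta<1$ exist.

**Proposition 2.** Let $g\equiv1$ and $B\ne0$, and let the graph be strongly connected. Assume one of the following:

- $\theta<1$, $\hat\theta<1$, and the schedule is $\tau$-admissible;
- the graph is undirected, both pairs of gains satisfy (11), and the schedule is pure-delay with bound $\tau$.

Then there is $\sigma^*>0$ such that, if $\limsup_k\sigma^k<\sigma^*$, either controller combined with (17) gives
$$\lambda^k\to\rho\mathbf 1,\qquad P^k\to P^*,\qquad\Delta\hat P^k\to0,\qquad P_{UG}^k\to P_{UG}^*$$
exponentially from every initial state. In particular, this holds whenever $\sigma^k\to0$.

*Proof.* The matrix $\hat H=\operatorname{diag}(\hat d_i)-\mathcal A$ is invertible, and $\mathbf 1^T\hat H=\mathbf 1^TB$. So $\zeta^*=\hat H^{-1}\Delta P^*$ satisfies $\mathbf 1^TB\zeta^*=P_{UG}^*$.

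The error $\zeta-\zeta^*$ obeys (4) with $\hat d_i$ in place of $d_i$, $\xi=-\Delta\hat P$, $p=0$ and $q=\Delta P^*-\Delta P$. The sufficiency proof of Theorem 1 uses only this form, and $\hat H=H$ on undirected graphs. Thus both loops satisfy (3), with a common $\gamma$.

Take $\gamma_1\in(\gamma,1)$ and put $A_k=\max_{j\le k}\gamma_1^{-j}|\chi^j|$. By (1) and the bound (3) for the estimator, $|\Delta\hat P^j|\le\gamma_1^j(C_1+C_2A_k)$ for $j\le k$. If $\sigma^j\le\sigma^*$ for all $j$, the bound (3) for the MCs gives $A_k\le C_3+C_4\sigma^*A_k$. The constants $C_2,C_4$ do not depend on the initial state.

Choose $\sigma^*=1/(2C_4)$, and start the argument at a time after which $\sigma^j\le\sigma^*$. Then $A_k$ is bounded, and all four limits follow. ∎

We now let both the UG and the graph switch.

**Assumption 2.** The weights $a_{ij}^k$ and $b_{ii}$ are zero or at least $\underline a>0$, with $B\ne0$ and $b_{ii}+\sum_ja_{ij}^k\le d$. The union of the graphs over any $T_0$ consecutive steps is strongly connected. The schedule is pure-delay with bound $\tau$. Moreover, $q=0$ and $0<h_1d<1$.

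Put $\varepsilon=h_2^{1/4}$, $N=\lceil\varepsilon^{-2}\rceil$ and $\upsilon_k=\varepsilon^3|\nu^{k-1}|$. The *window* at time $k$ is the set of entries of $e^{k-\tau},\dots,e^k$. Below, constants in $O(\cdot)$ depend only on $n,d,\underline a,T_0,\tau,h_1$.

**Lemma 4.** Under Assumption 2, consider a block of steps $k,\dots,k'-1$ with $k'-k\le N$. Let the interval $I$ contain the window at $k$, and also 0 if $g=1$ at some step of the block. Put $\Pi=\sum_{j=k}^{k'-1}|p^j|$ and $Z=|I|+\upsilon_k+\Pi$, where $|I|$ is the length of $I$. For small $\varepsilon$ and $k\le j\le k'$:

1. every entry of $e^j$ is within $O(\varepsilon Z)+\Pi$ of $I$;
2. $\upsilon_j\le\upsilon_k+O(\varepsilon Z)$;
3. $\upsilon_{k'}=O(\varepsilon Z)$ if $k'=k+N$.

*Proof.* Let $I_j$ be the smallest interval containing $I$ and the entries of $e^k,\dots,e^j$, and let $S=|I_{k'}|$. On the block, $|\xi^j|\le dS$. End every unfinished run at $k'-1$. The heights of the runs of one agent in the block then sum to at most $|\nu^{k-1}|+NdS$.

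Suppose the upper end of $I_j$ rises at step $j$, and let $e_i^{j+1}$ be the new maximum. The number $e_i^j-h_1\xi_i^j$ is a convex combination of points of $I_j$. So the rise is at most $h_2(-\nu_i^j)^++|p^j|$.

Unless the block ends at this step, $\xi_i^{j+1}\ge0$, because agent $i$ is now maximal. So if $\nu_i^j<0$, its run ends at $j$ and has height $|\nu_i^j|$. Each run is charged at most once, and the total rise is at most
$$nh_2\big(|\nu^{k-1}|+NdS\big)+\Pi=O(\varepsilon\upsilon_k+\varepsilon^2S)+\Pi .$$
The lower end is treated in the same way. For small $\varepsilon$ we get $S=O(Z)$, and statement 1 follows. Statement 2 follows from $\varepsilon^3NdS=O(\varepsilon Z)$.

For statement 3, an agent that resets in the block finishes with $|\nu_i|\le NdS$. An agent that does not reset moves, apart from $p$, in one direction by at least $h_2|\nu_i^{k-1}|$ per step. So $Nh_2|\nu_i^{k-1}|\le S+\Pi$. In both cases $|\nu_i^{k'-1}|=O(\varepsilon^{-2}Z)$. ∎

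**Theorem 3.** Under Assumption 2 there is $h_2^*>0$, depending only on $n,d,\underline a,T_0,\tau,h_1$, with the following property. For each $h_2\in(0,h_2^*]$ there are $C$ and $\gamma\in(0,1)$ such that, for every switching signal,
$$|\chi^k|\le C\gamma^{G(0,k)}|\chi^0|+C\sum_{j<k}\gamma^{G(j,k)}|p^j|,\qquad G(j,k)=\sum_{l=j}^{k-1}g^l. \tag{18}$$
In particular, $\lambda^k\to\rho\mathbf 1$ if $\sum g^k=\infty$ and $\sum|p^k|<\infty$. The same holds if the outages have bounded length and $p^k\to0$.

*Proof.* First take $h_2=0$ and $p=0$, and argue as in [11]. Each later value is a convex combination of 0 and the window at $k$. Every nonzero one-step weight, including that of an agent on itself, is at least $\mu_0=\min\{1-h_1d,\ h_1\underline a\}$. Once an agent gives positive weight to a source, it continues to do so. The set of such agents, if nonempty and not yet complete, grows every $T_0+\tau$ steps.

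Put $T_1=n(T_0+\tau)$ and $\mu=\mu_0^{T_1}$. Every value in the window at $k+T_1$ then has weight at least $\mu$ on $e_1^k$. If $g^k=1$, it also has weight at least $\mu$ on 0.

Now return to (2), with $\varepsilon$ so small that $N\ge T_1$. Let $M_k$ be the largest absolute value in the window at $k$, and let $s_k$ be the diameter of that window. Put $V_k=M_k+\upsilon_k$ and $\Omega_k=s_k+\upsilon_k$. Consider a block of $N$ steps from $k$, of one of two kinds:

- (A) $g^k=1$, and $I=[-M_k,M_k]$;
- (B) $g=0$ throughout, and $I$ is the convex hull of the window.

Convex combinations do not enlarge errors in the maximum norm. So during the first $T_1$ steps, the solution differs from the proportional one by at most $\sum(h_2|\nu^j|+|p^j|)$. By statement 2 of Lemma 4, this is $O(\varepsilon Z)+\Pi$.

The window at $k+T_1$ therefore lies in an interval of length $(1-\mu)|I|+O(\varepsilon Z+\Pi)$, centered at 0 in case (A). Apply statement 1 to the rest of the block with this interval, and statement 3 to the whole block. We obtain
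$$
\begin{aligned}
V_{k+N}&\le(1-\mu+O(\varepsilon))V_k+O(\Pi)&&\text{in case (A)},\\
\Omega_{k+N}&\le(1-\mu+O(\varepsilon))\Omega_k+O(\Pi)&&\text{in case (B)}.
\end{aligned}\tag{19}
$$

Next let $g=0$ on $[k,k')$, an interval of any length, and let $\Pi$ now be the sum of $|p^j|$ over it. Cut it into blocks of kind (B) and one shorter block. For small $\varepsilon$, the second line of (19) shows that the numbers $Z$ of these blocks sum to $O(\Omega_k+\Pi)=O(V_k+\Pi)$. Adding statements 1 and 2 of Lemma 4 over the blocks gives
$$V_{k'}\le(1+O(\varepsilon))V_k+O(\Pi), \tag{20}$$
uniformly in $k'-k$.

Divide time into cycles. Each cycle is an outage, possibly empty, followed by a block of kind (A); a final outage may be infinite. By (19) and (20), for small $\varepsilon$ each complete cycle takes $V$ to at most $(1-\mu/2)V+O(\Pi)$. Within a cycle, $V$ is bounded by a constant times its initial value plus $O(\Pi)$, where $\Pi$ counts the inputs up to the current time.

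A cycle contains at most $N$ steps with $g=1$. So at least $G(j,k)/N-2$ complete cycles lie between $j$ and $k$. For fixed $h_2$, $V_k$ is equivalent to $|\chi^k|$. This gives (18) with $\gamma=(1-\mu/2)^{1/N}$.

The first convergence statement follows from (18) by dominated convergence. The second holds because $G(j,k)$ then grows linearly in $k-j$. ∎

**Remark 3.** Without the reset, (18) fails for all gains with $h_2>0$. Take a fixed strongly connected graph, $\tau=0$, $p=0$, and $\pi>0$ with $\pi^TL=0$. Start from $e^0=\mathbf 1$ and $\nu^{-1}=0$, with $g^0=1$ and $g^k=0$ afterwards. Then $\pi^T\nu^k=\pi^TB\mathbf 1>0$ for all $k\ge0$, so $\pi^Te^k\to-\infty$.

## IV. Some Worked Cases

The numbers below are computed directly from the formulas above, with $g\equiv1$ and $p=q=0$.

### A. Case 1. The Need for An Upper Bound on The Gains

Take $n=1$, $b_{11}=1$, $h_1=3$ and $h_2=1$. The first gain condition of [1] holds. With $\tau=0$ and $\nu^{-1}=0$, however, the agent resets at every step and $e^{k+1}=-3e^k$. So Theorems 1 and 2 of [1] need an additional restriction. Formula (8) gives $\theta=3$.

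### B. Case 2. The Four-Agent Network of [1]

This network is the complete graph on four agents without the edge $\{2,3\}$, and agent 1 hears the ER. Its degrees are $(4,2,2,3)$. The number $w$ is the largest root of $6w^3-4w-1$, so $0.92<w<0.921$.

The gains $(h_1,h_2)=(0.2,\,0.008)$ satisfy the first condition of Corollary 1. They therefore tolerate every admissible schedule. For comparison, $\eta_1(H)\le1/4$, so the first condition of [1] allows at most $h_2=0.0025$.

The gains $(0.12,\,0.1)$ satisfy the second condition of [1], as well as $(h_1+h_2)d<1$. Recursion (5) gives
$$(\kappa_i^0)=(0.3856,\ 0.248384,\ 0.248384,\ 0.1844),\qquad\max_i(m_i+1)=3 .$$
Hence $\theta^0\ge0.1844+1.1844w>1.27$. By Theorem 1, pure delays of at most 9 steps can make MCs diverge.

### C. Case 3. The Benefit of The Reset

Take a path of five agents with unit weights, whose two ends hear the ER. Then all $d_i=2$ and $w=\sqrt3/2$. Let $h_1=0.01$.

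Without the reset, Proposition 1 gives a destabilizing constant delay for every $h_2\in[6.7\times10^{-5},\,0.49]$. With the reset, the second condition of Corollary 1 gives exponential tracking under every admissible schedule for $h_2\le1.28\times10^{-3}$. This range is at least 19 times larger.

## V. Conclusions

In the grid-connected mode on a fixed rooted digraph, the condition $\theta<1$ exactly characterizes exponential price tracking of the PI+Reset controllers under all admissible schedules. On undirected graphs, the controllers have a delay margin that depends on the network only through its largest degree. Under Assumption 2 and with a small integral gain, the first controller is stable under every UG switching signal, which is false without the reset.

Several questions remain open. The exact converse in Theorem 1 uses activity factors and messages read out of order. For pure delays, the threshold is only bracketed by $\theta$ and $\theta^0$, and no necessity is claimed without delays. The constants in (11) and the bound $h_2^*$ are conservative. Theorem 3 treats the mismatch feedback as an input, and it covers neither the second controller nor the optimality of the dispatch during an outage.

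## References

[1] Y. Zhang, Z. Liu, Y. Chen, D. Qi, and Z. Chen, "Distributed economic dispatch scheme of a BESS network with a switching utility grid in Energy Internet paradigm via reset consensus method," arXiv:2610.15647, 2026.

[2] W. Chen and T. Li, "Distributed economic dispatch for Energy Internet based on multiagent consensus control," *IEEE Trans. Autom. Control*, vol. 66, pp. 137–152, 2021.

[3] J. C. Clegg, "A nonlinear integrator for servomechanisms," *Trans. AIEE, Part II*, vol. 77, pp. 41–42, 1958.

[4] X. Meng, L. Xie, and Y. C. Soh, "Reset control for synchronization of multi-agent systems," *Automatica*, vol. 104, pp. 189–195, 2019.

[5] Y. Zhang, Z. Liu, F. Wang, and Z. Chen, "A distributed PI+Reset scheme for discrete-time economic dispatch of a grid-connected BESS network," arXiv:2607.14508, 2026.

[6] Y. Zhang, Z. Liu, and Z. Chen, "Design of economic dispatch schemes of an isolated BESS network based on distributed discrete-time PI+Rest consensus," arXiv:2609.19804, 2026.

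[7] A. Baños and A. Barreiro, *Reset Control Systems*. Springer, 2012.

[8] D. Nešić, A. R. Teel, and L. Zaccarian, "Stability and performance of SISO control systems with first-order reset elements," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[9] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, pp. 199–222, 1969.

[10] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[11] V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, "Convergence in multiagent coordination, consensus, and flocking," in *Proc. 44th IEEE Conf. Decision and Control*, 2005.

[12] E. Pond, Y. Zhao, and M. Hale, "A distributed asynchronous generalized momentum algorithm without delay bounds," arXiv:2508.08218, 2025.

[13] M. Doostmohammadian and S. Pequito, "Adding heavy-ball momentum to distributed constrained optimization for energy resource management subject to time-delays and quantization," arXiv:2610.24421, 2026.
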